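\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{gap}{Gap Theorem}
\newtheorem*{hypothesis}{Coloring Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\rep}[2]{#1^{\times #2}}

\title{Tractability and Dictatorship in\\ Additively Separable Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In additively separable hedonic games with strict preferences, serial dictatorship finds a Pareto optimal partition in polynomial time. We show in two ways that, unless $\mathrm{P}=\mathrm{NP}$, its unfairness cannot be avoided, even for symmetric and strict preferences. First, we classify all welfare orderings that are Paretian and consistent under the addition of unconcerned players. Either the ordering is dictatorial and its optimum is found by a serial dictatorship, or maximizing it is NP-hard. Under scale invariance, exactly four tractable rules remain. Second, for every $\varepsilon>0$, every polynomial-time algorithm that always returns a Pareto optimal partition gives negative utility to all but $n^{\varepsilon}$ of the $n$ players in infinitely many games, although in these games all players could simultaneously get a $1-1/n$ fraction of their ideal utility. Unless $\mathrm{NP}=\mathrm{coNP}$, the same holds for all partitions whose Pareto optimality has a short proof in a given proof system. Under a hardness hypothesis on coloring random graphs, every such algorithm gives negative utility to all but $n^{3/4+\varepsilon}$ players in almost all symmetric games with values $1$ and $-n$.
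\end{abstract}

\section{Introduction}

Arrow's theorem \cite{Arrow} made dictatorship a central concern of collective decision making. The classical way around it is to compare utilities across individuals \cite{Sen}. This yields a large supply of welfare orderings, among them the utilitarian and the leximin ordering, and a rich axiomatic theory for choosing between them \cite{dAG,Moulin}. When there are exponentially many outcomes, however, an ordering is only useful if a best outcome can be found. We show that in a basic model of coalition formation this requirement brings the dictator back.

In a \emph{hedonic game} \cite{DG,BJ}, players are to be partitioned into coalitions, and each cares only about his own coalition. The game is \emph{additively separable} (an ASHG) if a player's utility is the sum of his values for the other members. Aziz, Brandt, and Seedig \cite{ABS} began the systematic study of optimal partitions in these games. They showed that maximizing utilitarian or egalitarian welfare is NP-hard, as is combining Pareto optimality with individual rationality. Their two efficient algorithms both hand some player his favorite coalition. One maximizes the utility of the best-off player. The other, serial dictatorship, finds a Pareto optimal partition when preferences are strict. They noted that its output can be very unfair, and proposed to soften it by selecting the dictators more carefully.

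Later work has proceeded criterion by criterion. Aziz, Brandt, and Harrenstein \cite{ABH} related Pareto optimal partitions to perfect ones. Bullinger \cite{Bullinger} found Pareto optimal partitions in further classes of games, and showed that adding individual rationality is NP-hard for symmetric ASHGs. Utilitarian welfare is also hard to approximate \cite{FKV,BCS}, and Pagano and Schlenga \cite{PS} recently studied Nash welfare. Results of this kind leave open whether some other criterion, or some ad hoc algorithm, is tractable, Pareto optimal, and tolerably fair.

Treating computation as an axiom has precedents. Bartholdi, Tovey, and Trick \cite{BTT} observed that axioms which single out Kemeny's voting rule force NP-hardness. Mihara \cite{Mihara} showed that computability restores Arrow's theorem in infinite societies. Nisan and Ronen \cite{NR} showed that tractable truthful VCG-based mechanisms must sometimes behave unreasonably. Known characterizations of serial dictatorship, such as Svensson's \cite{Svensson}, typically rest on strategyproofness. Incentives play no role in our results.

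\paragraph{Contribution}
Our hardness results hold for symmetric and strict preferences, where Pareto optimality alone is easy to achieve.

In Section~\ref{sec:welfare}, we prove a dichotomy for all Paretian and consistent welfare orderings. Neither anonymity nor continuity is assumed. If the ordering is dictatorial (Definition~\ref{def:dict}), a serial dictatorship finds its unique optimum with at most $n^2$ comparisons. Otherwise, finding an optimum is NP-hard in the strong sense. If the ordering is also scale invariant and $\mathrm{P}\neq\mathrm{NP}$, there are exactly four tractable rules: the next dictator is the first player, the last player, or the first or last among those with the highest ideal utility.

In Section~\ref{sec:pareto}, we drop all axioms except Pareto optimality. Unless $\mathrm{P}=\mathrm{NP}$, every polynomial-time Pareto optimal algorithm infinitely often inflicts a large loss on all but $n^\varepsilon$ players, in games where everyone could be almost perfectly satisfied. Earlier results \cite{ABS,Bullinger} imply only that \emph{some} player may be worse off than alone. In particular, no efficient way of selecting dictators helps in the worst case. Unless $\mathrm{NP}=\mathrm{coNP}$, the conclusion extends to a planner with unlimited computing power who must supply a short proof of Pareto optimality. By contrast, any $k$ players can be shielded from such losses in time $k^k$ times a polynomial.

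In Section~\ref{sec:random}, we turn to uniformly random symmetric games with values $1$ and $-n$. Assuming that lower bounds beyond about $\sqrt n$ on the chromatic number of a random graph cannot be certified efficiently, every polynomial-time Pareto optimal algorithm gives negative utility to all but $n^{3/4+\varepsilon}$ players with high probability.

\section{Preliminaries}

This section introduces the games, the welfare orderings, and the one hardness result from the literature that we use. Logarithms are binary.

\subsection{Hedonic games}

An ASHG consists of players $N=\{1,\dots,n\}$ and rational values $v_i(j)$ for $i\neq j$. In a partition $\pi$ of $N$, player $i$ belongs to the coalition $\pi(i)$ and has utility $u_\pi(i)=\sum_{j\in\pi(i)\setminus\{i\}}v_i(j)$. We write $u_\pi$ for the vector of utilities. A player who is alone has utility $0$. A partition is \emph{Pareto optimal} if no other partition is at least as good for all players and better for one.

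A game is \emph{symmetric} if $v_i(j)=v_j(i)$ and \emph{strict} if $v_i(j)\neq0$, for all $i\neq j$. Player $j$ is a \emph{friend} of $i$ if $v_i(j)>0$ and an \emph{enemy} if $v_i(j)<0$. In a strict game, player $i$ has a unique \emph{favorite coalition}, consisting of himself and his friends. Its value to him is his \emph{ideal utility} $f_i$. A \emph{serial dictatorship} repeatedly selects a remaining player, who leaves with his favorite coalition among the remaining players. The selection may depend on the game.

\subsection{Welfare orderings}

A \emph{welfare ordering} $\succsim$ specifies a complete and transitive relation on $\Q^n$ for every $n\ge1$. A partition $\pi$ is \emph{optimal} if $u_\pi\succsim u_{\pi'}$ for all partitions $\pi'$. Inequalities between vectors are componentwise. The ordering is
\begin{enumerate}
\item \emph{Paretian} if $x\ge y$ and $x\neq y$ imply $x\succ y$;
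\item \emph{consistent} if $x\succsim y$ remains true when the same number is inserted at the same position into both vectors;
\item \emph{anonymous} if permuting a vector yields an equally good vector;
\item \emph{scale invariant} if $x\succsim y$ implies $\lambda x\succsim\lambda y$ for all rational $\lambda>0$.
\end{enumerate}
Consistency is a variable-population form of independence of unconcerned agents \cite{dAG,Moulin}. It lets an ordering use the order in which the players are listed. Examples of Paretian and consistent orderings are leximin, leximax, comparison of $\sum_i\varphi(x_i)$ for any strictly increasing $\varphi$, and the lexicographic order. Consistency and transitivity give the following rule, where $x_I$ is the subsequence of $x$ on the positions $I$:
\begin{equation}\label{eq:split}
\text{if $I_1,\dots,I_r$ partition the positions and $x_{I_j}\succsim y_{I_j}$ for all $j$, then $x\succsim y$.}
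\end{equation}

\begin{definition}\label{def:dict}
Let $f\in\Q^n$ have positive entries. Player $i$ is a \emph{dictator at $f$} if $x\succ y$ for all $x,y\le f$ with $x_i=f_i>y_i$. An ordering is \emph{dictatorial} if there is a dictator at every such $f$, for every $n$.
\end{definition}

Thus the last bit of the dictator's ideal utility outweighs arbitrarily large losses of everybody else. Unlike Arrow's dictator, he may depend on the vector of ideal utilities.

\begin{example}\label{ex:four}
The lexicographic order is dictatorial, with the first player as dictator. For a second example, compare $x\neq y$ as follows. Among the positions where they differ, take those maximizing $\max(x_i,y_i)$, and let the first of them decide. This is the lexicographic order on the indicator functions of the sets $\{(t,i):t\le x_i\}$, with pairs sorted by decreasing $t$ and then by increasing $i$. Its dictator at $f$ is the first player maximizing $f_i$. Reversing the order of the players gives two more examples. All four are Paretian, consistent, and scale invariant.
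\end{example}

We write $\rep{a}{k}$ for $k$ consecutive entries equal to $a$, and $(s,z_{-i})$ for the vector $z$ with its $i$th entry replaced by $s$. For a number $c$, the vector $(s,c_{-i})$ has $s$ in position $i$ and $c$ elsewhere.

\subsection{Games from graphs}

Let $\omega(G)$ be the size of a largest clique of a graph $G$. The next theorem is due to Feige and Kilian \cite{FK} and was derandomized by Zuckerman \cite{Zuckerman}. It is the gap behind the inapproximability of the chromatic number, where the soundness analysis bounds the independence number. We state it for the complement graph.

\begin{gap}
For every $\delta\in(0,1/2)$, it is NP-hard under polynomial-time many-one reductions to distinguish between $m$-vertex graphs $G$ whose vertices can be partitioned into at most $m^\delta$ cliques (\emph{yes-graphs}) and those with $\omega(G)\le m^\delta$ (\emph{no-graphs}).
\end{gap}

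We may assume that $m$ exceeds any fixed constant, since smaller graphs can be handled by brute force.

For a graph $H$ and numbers $\eta,M>0$ and $B\ge0$, the \emph{doubled game} $D(H;\eta,B,M)$ has two players, called \emph{twins}, for each vertex. Two players have value $\eta+B$ for each other if they are twins, $\eta$ if their vertices are adjacent, and $-M$ otherwise. This game is symmetric and strict. For $(\eta,B,M)=(1,0,n)$, it is a game with aversion to enemies, whose connection to cliques goes back to Dimitrov et al.~\cite{DBHS}.

A player is \emph{content} if his coalition contains none of his enemies. The content members of a coalition are mutual friends. Hence, in a doubled game,
\begin{equation}\label{eq:content}
\text{every coalition has at most $2\omega(H)$ content members.}
\end{equation}

\section{Complexity of maximizing a welfare ordering}\label{sec:welfare}

In this section, the ordering is fixed and the game is the input. Hardness in the strong sense means that all values have polynomially bounded numerators and denominators. Our reductions never evaluate the ordering, so it need not be computable.

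\begin{theorem}\label{thm:dichotomy}
Let $\succsim$ be a Paretian and consistent welfare ordering, and consider symmetric and strict ASHGs.
\begin{enumerate}
\item If $\succsim$ is dictatorial, then every game has a unique optimal partition. It is the outcome of a serial dictatorship and can be computed in polynomial time with at most $n^2$ comparisons under $\succsim$.
\item Otherwise, computing an optimal partition is NP-hard in the strong sense.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
We fix coalitions one at a time, maintaining that each belongs to every optimal partition. Let $R$ be the set of remaining players. If some player has no friend in $R$, then by symmetry he and all others in $R$ are mutual enemies. As $\succsim$ is Paretian, he is alone in every optimal partition. This is his favorite coalition in $R$, and we fix it.

Otherwise $|R|\ge2$, and the vector $f$ of ideal utilities within $R$ is positive. Let $c$ be smaller than every possible utility, and let $b_i=f_i-\min_{j\neq i}|v_i(j)|$. Outside his favorite coalition in $R$, player $i$ gets at most $b_i$. With $|R|$ comparisons, find a player $i\in R$ such that
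\[
(f_i,c_{-i})\succsim(b_i,f_{-i}).
\]
A dictator at $f$ passes this test. Let $\pi$ and $\pi'$ be partitions containing the fixed coalitions, of which only $\pi$ gives $i$ his favorite coalition in $R$. Insert the utilities of the players outside $R$ into the two displayed vectors, and call the results $x$ and $y$. Then $u_\pi\succ x\succsim y\succsim u_{\pi'}$. So every optimal partition contains the favorite coalition of $i$ in $R$, and we fix it.
\end{proof}

For part 2, we consider two ways in which $k\ge1$ players can outweigh a single player, whether they are listed after him or before him:
\begin{align}
(b,\rep{b}{k})\succsim(a,\rep{c}{k})\quad&\text{and}\quad(\rep{b}{k},b)\succsim(\rep{c}{k},a),&&\text{where } a>b>0;\tag{A}\label{eq:A}\\
(b,\rep{a}{k})\succsim(a,\rep{c}{k})\quad&\text{and}\quad(\rep{a}{k},b)\succsim(\rep{c}{k},a),&&\text{where } a>\max(b,0).\tag{B}\label{eq:B}
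\end{align}
An ordering \emph{satisfies} \eqref{eq:A} or \eqref{eq:B} if the condition holds for at least one choice of $a,b,c,k$. Both conditions are preserved when $c$ is lowered or $b$ is raised towards $a$. We first show that a single vector without a dictator yields \eqref{eq:B}.

\begin{lemma}\label{lem:B}
A Paretian and consistent ordering that is not dictatorial satisfies \eqref{eq:B}.
\end{lemma}

\begin{proof}
Suppose there is no dictator at the positive vector $f\in\Q^n$. Then $n\ge2$, and for every $i$ there are $x,y\le f$ with $x_i=f_i>y_i$ and $y\succsim x$. Raising $y$ and lowering $x$ outside position $i$, we obtain numbers $b_i<f_i$ and a common number $c$ such that
\begin{equation}\label{eq:nodict}
(b_i,f_{-i})\succsim(f_i,c_{-i})\qquad\text{for all } i.
\end{equation}

Let $k=n-1$ and $c'=c-1$, and suppose that \eqref{eq:B} fails. Then for every $i$,
\[
(f_i,\rep{(c')}{k})\succ(b_i,\rep{f_i}{k})\qquad\text{or}\qquad(\rep{(c')}{k},f_i)\succ(\rep{f_i}{k},b_i).
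\]
Choose a valid comparison for each $i$. Concatenate the left-hand sides for $i=1,\dots,n$ into a vector $X'$, and the right-hand sides into a vector $Y$. By \eqref{eq:split}, $X'\succsim Y$. Each of the $n$ blocks has one \emph{special} position, at which $Y$ equals $b_i$, and $n-1$ \emph{ordinary} positions. Let $X$ arise from $X'$ by raising the ordinary entries to $c$. Then $X\succ X'\succsim Y$.

Now split the $n^2$ positions differently, into sets $I_1,\dots,I_n$, where $I_i$ contains the special position of block $i$ and one ordinary position of every other block. Then $X_{I_i}=(f_i,c_{-i})$ and $Y_{I_i}=(b_i,f_{-i})$. By \eqref{eq:nodict} and \eqref{eq:split}, $Y\succsim X$, a contradiction.
\end{proof}

Two different reductions are needed, depending on whether \eqref{eq:A} holds as well.

\begin{lemma}\label{lem:A}
If a Paretian and consistent ordering satisfies \eqref{eq:A}, then computing an optimal partition of a symmetric and strict ASHG is NP-hard in the strong sense.
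\end{lemma}

\begin{proof}
Fix $a,b,c,k$ as in \eqref{eq:A}, with $c\le0$. Let $G$ be an instance of the Gap Theorem with $\delta=1/3$, and let $q=\lfloor m^{1/3}\rfloor$. We may assume that $(2k+1)q^2\le m$. Let $H$ consist of $q$ copies of $G$ and all edges between different copies. Consider the game $D(H;\eta,B,M)$ with $n=2qm$ players, where
\[
\eta=\frac{\min(a-b,\,b)}{n},\qquad B=b-(2m-2)\eta>0,\qquad M=a-c.
\]
Every utility is at most $B+n\eta\le a$. A player who is not content gets at most $a-M=c$. A player in a coalition of size less than $2m$ gets at most $b$.

Let $\pi$ be optimal. We claim that $G$ is a yes-graph if and only if some coalition of $\pi$ has more than $2q^2$ content members. For a no-graph, $\omega(H)\le q^2$, so no such coalition exists by \eqref{eq:content}.

Let $G$ be a yes-graph, partitioned into possibly empty cliques $C_0,\dots,C_{q-1}$. For each $j$, take $C_{(j+t)\bmod q}$ from the $t$th copy of $G$, for all $t$. This partitions $H$ into $q$ cliques of size $m$. The corresponding coalitions have size $2m$ and give every player $b+\eta$. Hence $u_\pi\succ\rep{b}{n}$.

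Suppose that every coalition of $\pi$ has at most $2q^2$ content members. A player with utility above $b$ is content and lies in a coalition of size at least $2m\ge(2k+1)\cdot 2q^2$. We can therefore assign to each such player $2k$ members of his coalition who are not content, using nobody twice. At least $k$ of them are listed on the same side of him. By \eqref{eq:A}, the constant vector $\rep{b}{(k+1)}$ is at least as good as the utility vector of him and these $k$ players. All players outside these disjoint groups get at most $b$. By \eqref{eq:split}, $\rep{b}{n}\succsim u_\pi$, a contradiction.
\end{proof}

The remaining orderings behave like leximax: up to a constant factor, they maximize the number of players at a certain utility level.

\begin{lemma}\label{lem:count}
If a Paretian and consistent ordering satisfies \eqref{eq:B} but not \eqref{eq:A}, then computing an optimal partition of a symmetric and strict ASHG is NP-hard in the strong sense.
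\end{lemma}

\begin{proof}
Fix $a$ and $k$ as in \eqref{eq:B}.

\emph{Claim.} Let $x,y\in\Q^n$ have entries at most $a$. If exactly $r$ entries of $y$ and at least $(2k+1)(r+1)$ entries of $x$ equal $a$, then $x\succ y$.

Choose $b$ in \eqref{eq:B} so that it is positive and exceeds all entries of $x$ and $y$ other than $a$. Choose $c$ in \eqref{eq:B} below $b$ and below all entries of $x$. Since \eqref{eq:A} fails, $(a,\rep{c}{n})$ or $(\rep{c}{n},a)$ is strictly better than $\rep{b}{(n+1)}$. All assumptions are invariant under reversing the order of the players, so we may assume the former. It follows that $(a,\rep{c}{j})\succ\rep{b}{(j+1)}$ for all $j\le n$. Indeed, the opposite comparison for some $j$ would extend to $j=n$ by \eqref{eq:split}, as $c<b$. Consequently, neither of the following operations improves a vector.
\begin{enumerate}
\item[(O1)] Lower one entry from $a$ to $b$, and raise all later entries in $[c,b]$ to $b$, provided there are at most $n$ of them.
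\item[(O2)] Raise one entry from $b$ to $a$, and lower $k$ entries on one side of it from $a$ to $c$.
\end{enumerate}
For (O2), this is condition \eqref{eq:B}.

We transform $(a,x)$, whose new first entry has position $0$. Let $P=\{i:x_i=a>y_i\}$ and $p=\min P$, and note that $|P|\ge2k(r+1)+1$. First apply (O1) at position $0$, after which all entries are $a$ or $b$. At most $r+1$ positions now carry $b$ where $(a,y)$ carries $a$, and none of them is in $P$. Reserve $2k$ separate positions of $P\setminus\{p\}$ for each of them. At least $k$ of these lie on one side, so we can raise the entry to $a$ by (O2). Finally apply (O1) at $p$, which raises all entries $c$ to $b$.

The resulting vector $z$ satisfies $z\ge(a,y)$ and $z_p=b>y_p$. Hence $(a,x)\succsim z\succ(a,y)$. By consistency, $y\succsim x$ is impossible, which proves the claim.

Now let $G$ be a graph with $m\ge4$ vertices. Create a \emph{main player} for each vertex. For each pair of non-adjacent vertices, create one helper who is a friend of both main players. For each pair of adjacent vertices, create two helpers, one a friend of the first main player and one a friend of the second. Friendships have the symmetric value $a/(m-1)$, and all other values are $-1$.

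Each main player has $m-1$ friends and ideal utility $a$, while helpers always get less than $a$. The favorite coalitions of two main players are distinct, and they are disjoint if and only if their vertices are adjacent. So in any partition the players with utility $a$ form a clique of $G$, and some partition has $\omega(G)$ of them. If an optimal partition has $r$ such players, the claim gives
\[
r\le\omega(G)<(2k+1)(r+1).
\]
For $\delta=1/3$, yes-graphs have $\omega(G)\ge m^{2/3}$ and no-graphs have $\omega(G)\le m^{1/3}$. Thus $r$ distinguishes them for large $m$.
\end{proof}

Lemmas~\ref{lem:B}--\ref{lem:count} prove part 2 of Theorem~\ref{thm:dichotomy}. An anonymous ordering is indifferent between $(1,0)$ and $(0,1)$, so it has no dictator at $(1,1)$. This gives an impossibility result.

\begin{corollary}
For every anonymous, Paretian, and consistent welfare ordering, computing an optimal partition is NP-hard in the strong sense, even for symmetric and strict preferences.
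\end{corollary}

If the unit of utility does not matter, the tractable rules can be listed.

\begin{theorem}\label{thm:four}
Assume $\mathrm{P}\neq\mathrm{NP}$, and let $\succsim$ be Paretian, consistent, and scale invariant. Optimal partitions of symmetric and strict ASHGs can be computed in polynomial time if and only if, throughout this class, they are the outcomes of one of the four serial dictatorships that select among the remaining players
\begin{enumerate}
\item the first player;
\item the last player;
\item the first player with the highest remaining ideal utility;
\item the last player with the highest remaining ideal utility.
\end{enumerate}
Each of the four rules arises from such an ordering.
\end{theorem}

\begin{proof}
The four rules run in polynomial time and arise from Example~\ref{ex:four}. Conversely, a tractable ordering is dictatorial by Theorem~\ref{thm:dichotomy}. The proof of part 1 shows that its optimum is obtained by always selecting the dictator at the vector of remaining ideal utilities. Players without remaining friends can be ignored, as they end up alone and affect nobody else. It remains to identify the dictator.

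The dictator at $f$ is unique, since two dictators $i$ and $j$ would disagree about $(f_i-1,f_{-i})$ and $(f_j-1,f_{-j})$. By consistency, he is also the dictator at every subsequence of $f$ that contains him. Let $\Lambda$ be the set of rationals $t>0$ for which the first player is the dictator at $(1,t)$. For $i<j$, say that $i$ \emph{beats} $j$ if $f_j/f_i\in\Lambda$, and that $j$ beats $i$ otherwise. By scale invariance, the dictator at $f$ beats all other players. In particular, three players never beat each other cyclically.

Applied to $f=(1,s,st)$, this shows that $\Lambda$ and its complement are both closed under multiplication. By Definition~\ref{def:dict}, $\Lambda$ is closed downwards. So if $\Lambda$ contains a number above $1$, it contains all positive rationals, and if it misses a number below $1$, it is empty. Otherwise it consists of the rationals in $(0,1]$ or of those in $(0,1)$. These cases give the four rules, in the stated order.
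\end{proof}

The egalitarian and elitist orderings of \cite{ABS}, which compare the smallest and the largest utility, are consistent but only \emph{weakly Paretian}: $x\ge y$ implies $x\succsim y$, with strict preference if $x$ is larger in every entry. A form of the dictatorship theorem survives for such orderings.

\begin{proposition}
Let $\succsim$ be weakly Paretian and consistent, and consider symmetric and strict ASHGs. Then computing an optimal partition is NP-hard, or every game has an optimal partition that is the outcome of a serial dictatorship.
\end{proposition}

\begin{proof}
The proof of Lemma~\ref{lem:A} uses only the weak Pareto property, so assume that \eqref{eq:A} fails. By consistency and induction, it suffices to find an optimal partition containing some player's favorite coalition. If a player has no friends, isolating him hurts nobody. So assume that all ideal utilities are positive, and suppose that an optimal partition $\pi$ gives nobody his ideal utility.

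Choose $\max(0,u_\pi(i))<b_i<b_i'<f_i$, and let $c$ be a lower bound on all utilities. Since any one player can be given his favorite coalition, $(b_1,\dots,b_n)\succsim u_\pi\succsim(f_i,c_{-i})$ for all $i$. Since \eqref{eq:A} fails, $(f_i,\rep{c}{(n-1)})$ or its reverse is better than $\rep{(b_i')}{n}$. Let $X$ be the concatenation of these $n$ better vectors. Let $Y$ and $Y'$ be the concatenations of the blocks $\rep{b_i}{n}$ and $\rep{(b_i')}{n}$, respectively. Then $X\succsim Y'\succ Y$. Splitting the positions as in Lemma~\ref{lem:B} gives $Y\succsim X$, a contradiction.
\end{proof}

\section{Complexity of Pareto optimality with few victims}\label{sec:pareto}

An algorithm need not maximize any ordering. We now require only that its output is Pareto optimal, and ask how many players it can keep from harm.

Call a game \emph{harmonious} if some partition gives every player $i$ at least $(1-1/n)f_i>0$. By repeated Pareto improvements, such a game also has a Pareto optimal partition with this guarantee. A player is \emph{ruined} if his utility is at most $-n\max_jf_j$. A \emph{proof system for Pareto optimality} is a polynomial-time algorithm that receives a game, a partition, and a string of polynomially bounded length, and accepts only if the partition is Pareto optimal. It need not have a proof for every Pareto optimal partition. For example, a sequence of dictators proves the optimality of the partition that it produces.

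\begin{theorem}\label{thm:ruin}
Let $\varepsilon>0$, and consider symmetric and strict ASHGs.
\begin{enumerate}
\item Unless $\mathrm{P}=\mathrm{NP}$, every polynomial-time algorithm that always returns a Pareto optimal partition ruins all but at most $n^\varepsilon$ players in infinitely many harmonious games.
\item Unless $\mathrm{NP}=\mathrm{coNP}$, for every proof system for Pareto optimality there are infinitely many harmonious games in which every partition that has a proof ruins all but at most $n^\varepsilon$ players.
\end{enumerate}
Both statements also hold within the class of symmetric games with values in $\{1,-n\}$, if ``harmonious'' is omitted and ``ruins'' is replaced by ``gives negative utility to''.
\end{theorem}

We construct games in which, for yes-graphs, every Pareto optimal partition has few coalitions, while for no-graphs, every partition with few coalitions ruins almost everybody. Let $\theta(H)$ be the least number of cliques of $H$ that cover all vertices and all edges.

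\begin{lemma}\label{lem:few}
Let $\theta=\theta(H)$, and consider a game $D(H;1,B,M)$ with $n$ players and $M\ge n+B$. Every Pareto optimal partition has at most $3\theta^3(1+\log n)$ coalitions.
\end{lemma}

\begin{proof}
Replace the vertices of each covering clique by their players. We obtain $\theta$ sets of mutual friends, still called cliques, which never separate twins and which cover every player and every pair of friends. Since $M\ge n+B$, players who are not content have negative utility.

Let $\pi$ be Pareto optimal, let $s$ be a power of two, and let $\mathcal S$ be the set of coalitions of $\pi$ with size in $[s,2s)$. It suffices to show that $|\mathcal S|\le3\theta^3$. Call a clique $C$ \emph{rich} in $S\in\mathcal S$ if $|C\cap S|\ge s/\theta$. If $i\in S$ is content, the cliques containing $i$ cover $S$, so one of them is rich in $S$.

As long as some clique is rich in at least one but fewer than $3\theta^2$ members of $\mathcal S$, delete these members from $\mathcal S$. Each clique causes this at most once, so at most $3\theta^3$ coalitions are deleted. Suppose that some coalitions remain, and let $W$ be their union. Call a clique \emph{active} if it is rich in a remaining coalition. Every content player of $W$ lies in an active clique, and every active clique $C$ satisfies
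\[
|C\cap W|\ge3\theta^2\cdot s/\theta\ge\theta(2s+1).
\]

We repartition $W$. A \emph{unit} is a pair of twins in $W$, or a player in $W$ whose twin is not in $W$. For each active clique $C$ in turn, start a new coalition with $2s$ or $2s+1$ players, formed from unused units in $C\cap W$. This is possible by the displayed bound. Add each unused unit that contains a content player to the new coalition of an active clique containing it. Leave all other players of $W$ alone.

Now no player of $W$ is with an enemy, so those who were not content strictly gain. A player who was content had at most $2s-2$ companions and now has at least $2s-1$. If he was with his twin, he still is. So he strictly gains as well. Players outside $W$ are unaffected, contradicting Pareto optimality.
\end{proof}

The Gap Theorem provides few cliques that cover the vertices, whereas Lemma~\ref{lem:few} needs them to cover the edges. We bridge this difference with graph powers, following an idea used for other covering problems by Chalermsook et al.~\cite{CLN,CHHK}. The vertices of the \emph{lexicographic power} $G^\ell$ are the $\ell$-tuples of vertices of $G$. Two tuples are adjacent if their entries in the first coordinate where they differ are adjacent in $G$.

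\begin{lemma}\label{lem:power}
We have $\omega(G^\ell)\le\omega(G)^\ell$. If the $m$ vertices of $G$ can be partitioned into $q$ cliques, then $\theta(G^\ell)\le q^\ell+\ell m^2q^{2\ell}$.
\end{lemma}

\begin{proof}
Among the members of a clique of $G^\ell$ that share a given prefix, the entries in the next coordinate form a clique of $G$. This gives the first bound.

For the second, let $C(v)$ be the part containing the vertex $v$. The $q^\ell$ products of $\ell$ parts are cliques and cover all vertices. Let $x$ and $y$ be adjacent tuples that first differ in coordinate $t$. Both belong to
\[
\prod_{j<t}C(x_j)\;\times\;\Bigl(\bigl(\{x_t\}\times\prod_{j>t}C(x_j)\bigr)\;\cup\;\bigl(\{y_t\}\times\prod_{j>t}C(y_j)\bigr)\Bigr).
\]
Where two members of this set first differ, their entries are either $x_t$ and $y_t$ or two vertices of the same part. So the set is a clique. It is determined by $t$, $x_t$, $y_t$, and at most $2\ell$ parts.
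\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ruin}]
Assume $\varepsilon<1$, let $\ell=\lceil15/\varepsilon\rceil$, and let $G$ be an instance of the Gap Theorem with $\delta=1/\ell$. Consider the game
\[
\Gamma_G=D(G^\ell;1,n^2,n^4),\qquad n=2m^\ell,
\]
which can be built in polynomial time. All ideal utilities are at most $n^2+n-1$. Pairing the twins gives everyone $n^2+1$, so $\Gamma_G$ is harmonious. A player who is not content gets at most $n^2+n-n^4\le-n(n^2+n)$ and is ruined. For large $m$, we have two facts.

First, if $G$ is a yes-graph, then $\theta(G^\ell)\le m+\ell m^4$ by Lemma~\ref{lem:power}. By Lemma~\ref{lem:few}, every Pareto optimal partition of $\Gamma_G$ has at most $m^{13}$ coalitions.

Second, if $G$ is a no-graph, then $\omega(G^\ell)\le m$. By \eqref{eq:content}, a partition with at most $m^{13}$ coalitions has at most $2m^{14}\le n^\varepsilon$ content players, and it ruins all others.

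For part 1, suppose that the algorithm returns more than $m^{13}$ coalitions for all but finitely many no-graphs. By the first fact, counting coalitions then distinguishes yes-graphs from no-graphs, and $\mathrm{P}=\mathrm{NP}$. Otherwise, the second fact applies to infinitely many of its outputs.

For part 2, suppose that for all but finitely many no-graphs some partition with more than $m^{13}$ coalitions has a proof. By the first fact, this partition and its proof certify that $G$ is not a yes-graph, and $\mathrm{NP}=\mathrm{coNP}$. Otherwise, for infinitely many no-graphs, the second fact applies to every partition that has a proof.

For values in $\{1,-n\}$, apply the same argument to $D(G^\ell;1,0,n)$.
\end{proof}

Part 2 covers randomized polynomial-time algorithms whose output is always Pareto optimal, since the random bits serve as a proof. It also sharpens the observation of \cite{ABS} that verifying Pareto optimality is harder than achieving it: unless $\mathrm{NP}=\mathrm{coNP}$, there are games in which only disastrous partitions can be verified.

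For values in $\{1,-n\}$, the theorem does not hinge on tiny improvements. Let $\alpha$ be a positive integer, and replace $2s$ by $2\alpha s$ in the sizes of the new coalitions of Lemma~\ref{lem:few}, and $3\theta^2$ by $3\alpha\theta^2$. The lemma then holds, with an extra factor $\alpha$, for every partition in which no nonempty union of coalitions can regroup so that each member gets a nonnegative utility exceeding $\alpha$ times his old one. Applying the construction with $\varepsilon/2$ shows that the conclusion persists for this relaxation of Pareto optimality with $\alpha=\lfloor n^{\varepsilon/2}\rfloor$.

We next show that a small oligarchy can take the place of the dictator.

\begin{proposition}\label{prop:oligarchy}
Given a strict ASHG and a set $J$ of $k\ge1$ players, a Pareto optimal partition that maximizes the total utility of $J$ can be computed in time $k^k$ times a polynomial in the input size. It gives every member of $J$ at least $-(k-1)\max_jf_j$.
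\end{proposition}

\begin{proof}
We lexicographically maximize the total utility of $J$, then the utilities of the members of $J$, and then those of the other players in their listed order. A maximizer is Pareto optimal.

Enumerate the at most $k^k$ partitions $\tau$ that it may induce on $J$. Given $\tau$, each player outside $J$ joins one block of $\tau$ or none. His choice contributes additively to the first $k+1$ objectives. By strictness, joining a block changes the utilities of exactly its members within $J$, so his options contribute distinct vectors. He must take the lexicographically best one. This determines all coalitions that meet $J$. On the remaining players, serial dictatorship in the listed order is lexicographically optimal. Return the best of the resulting partitions.

The total utility of $J$ is at least $0$, its value when everybody is alone. This gives the last claim.
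\end{proof}

So in harmonious games about $\log n/\log\log n$ players can be kept from ruin in polynomial time, and $n^{o(1)}$ players in time $2^{n^{o(1)}}$ times a polynomial. In particular, the bound $n^\varepsilon$ on the number of players who escape ruin in Theorem~\ref{thm:ruin} cannot be replaced by a constant.

\section{Complexity of Pareto optimality in random games}\label{sec:random}

The games in Theorem~\ref{thm:ruin} are carefully constructed. We now consider the \emph{random game} in which each pair of players independently has the symmetric value $1$ or $-n$, with equal probability. Its graph of enemies is the random graph $G(n,1/2)$.

The chromatic number of $G(n,1/2)$ is of order $n/\log n$, but known efficient methods certify only lower bounds of order $\sqrt n$. Kothari and Manohar \cite{KM} showed that a natural low-degree sum-of-squares relaxation cannot certify $n^{1/2+\delta}$. The following unproven hypothesis extends this to all efficient algorithms. It is used only in this section.

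\begin{hypothesis}
For every $\delta>0$, a polynomial-time algorithm that rejects all $n$-vertex graphs of chromatic number at most $n^{1/2+\delta}$ accepts $G(n,1/2)$ with probability $o(1)$.
\end{hypothesis}

\begin{theorem}
Assume the Coloring Hypothesis, and let $\varepsilon>0$. Consider a polynomial-time algorithm that returns a Pareto optimal partition for every symmetric game with values in $\{1,-n\}$. With probability $1-o(1)$, it gives negative utility to all but at most $n^{3/4+\varepsilon}$ players of the random game.
\end{theorem}

\begin{proof}
We first show that if the graph of enemies has a proper coloring with $q$ colors, then every Pareto optimal partition has at most $2\sqrt{nq}$ coalitions. Let $s=\sqrt{n/q}$. At most $n/s=\sqrt{nq}$ coalitions have more than $s$ members. Let $\mathcal S$ be the set of the other coalitions. As long as some color class meets $\bigcup\mathcal S$ in at least one and at most $s$ players, delete the coalitions that it meets from $\mathcal S$. At most $qs=\sqrt{nq}$ coalitions are deleted. If any remained, we could repartition their union by color. Each of its players would then be in a coalition of more than $s$ mutual friends and would strictly gain. So none remain, and the bound follows.

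Given a graph, run the algorithm on the game with this graph of enemies, and accept if the output has more than $2n^{3/4+\varepsilon/2}$ coalitions. By the above, all graphs of chromatic number at most $n^{1/2+\varepsilon}$ are rejected. By the hypothesis, the output on the random game has at most $2n^{3/4+\varepsilon/2}$ coalitions with probability $1-o(1)$. By a union bound, with probability $1-o(1)$ there is no set of more than $2\log n$ mutual friends. Then at most $4n^{3/4+\varepsilon/2}\log n\le n^{3/4+\varepsilon}$ players are content for large $n$, and all others have negative utility.
\end{proof}

\section{Conclusions}

We asked which notions of optimality are tractable in symmetric and strict additively separable hedonic games. Unless $\mathrm{P}=\mathrm{NP}$, a Paretian and consistent welfare ordering is tractable only if it is dictatorial, and every efficient Pareto optimal algorithm sometimes ruins almost all players needlessly. Anyone who needs both speed and a fairness guarantee must therefore weaken Pareto optimality or restrict the games.

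Several questions remain. The number of players that can be kept from ruin in polynomial time lies between about $\log n/\log\log n$ and $n^\varepsilon$. Theorem~\ref{thm:ruin} relies on strongly negative values, and we do not know whether it has an analogue for values in $\{1,-1\}$. Being dictatorial remains necessary for tractability on asymmetric strict games, but we have proved sufficiency only for symmetric ones. Finally, it would be interesting to know which other combinatorial domains admit a computational dictatorship theorem. Allocating goods under additive utilities does not, since utilitarian welfare is easy to maximize there.

\end{document}
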